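# Fuel, specificity and the heritable capacity of the template copying ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information a polymer can pass to its descendants in the template copying ensemble when the templated rates may depend arbitrarily on sequence. We impose two conditions: each template sustains at least one copy on average, and one substitution in the template changes the frequency of any copy by at most a factor $e^{a}$. A randomly sampled copy becomes the next template. For long chains we find the largest possible information per monomer, for every alphabet size, specificity $a$, assembly energy and fuel energy. The optimum can fall between the first and second generations, but it then stays constant for exponentially many generations. It is given by an explicit minimization over Rényi divergences, and it is approached by kinetics built from a random code, which preserve a message rather than a literal sequence. For four letters and $a=2$, at the fuel threshold of the usual Hamming kinetics, $0.900$ nats per monomer can be inherited. The Hamming kinetics transmit $0.468$ nats once and then lose them. The optimal information-to-energy ratio never decreases with alphabet size, so the peak found for Hamming kinetics is not forced by fuel and specificity.

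## 1 Introduction

A replicating polymer has to do two things. It must carry information about its template, and it must carry that information in a form that the same imperfect machinery can read again. The first task has a known thermodynamic price [1, 2]. Here we calculate the price of doing both.

We work in the template copying ensemble of Genthon et al. [3]. Its parameters are the chain length $L$, the number of monomer types $m$, the specificity $a$, and the per-monomer assembly and fuel energies $\Delta\mu_r$ and $\Delta\mu_F$. Templated rates decay as $e^{-aq}$ with the Hamming distance $q$ between template and copy. Hernández [4] treated this model as a channel. In the accurate regime he obtained the information per monomer

$$I_a=D(x_a\|x_r)=\Delta\mu_F^*-a x_a,\qquad \Delta\mu_F^*=\log\frac{m}{1+(m-1)e^{-a}}, \tag{1}$$

where $x_a=(m-1)/(e^a+m-1)$, $x_r=(m-1)/m$, and $D$ is the Kullback–Leibler divergence. He found that the ratio of information to minimum fuel peaks at a finite alphabet size. He also proposed the Shannon bound set by $I_a$ as a benchmark for more elaborate mechanisms, including rates that depend on sequence context.

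Two other works come closest to ours. Qureshi, Poulton and Ouldridge [5] bound the information in general templating networks by free-energy differences, with no limit on specificity. Genthon, Modes, Grill and Jülicher [6] recently showed that rescaling and capping the Hamming rates gives unit efficiency for long chains, at information up to $I_a$. Both concern one round of copying. Work on many rounds has relied on selection [7, 8] or on interactions within a pool of strands [9].

We optimize over all context-dependent kinetics in which the population does not vanish and one template substitution changes each copy frequency by at most $e^a$. There are three results, all for long chains.

First, we find the exact capacity of a lineage (Theorem 1). It is the same for two generations as for exponentially many. It exceeds $I_a$ throughout the accurate regime of [4], by a factor that is unbounded as $a\to0$. Over an explicit range of fuel it is strictly below the capacity of one generation.

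Second, we find the capacity when substitutions in the copy are also limited to a factor $e^a$ (Theorem 2). In this smaller class, $I_a$ is a true ceiling for small alphabets but not for large ones.

Third, we show that the optimal information-to-energy ratio is nondecreasing in $m$ (Theorem 3).

Several tools come from differential privacy, whose defining condition [10] is formally our limit on specificity. The one-generation bound $L\Delta\mu_F^*$ is known there as a bound on leakage [11, 12], and codes have been used to reach mutual information of order $aL$ [13]. Two-valued extremal channels appear in [14], and channels that recognize subsets of letters in [15]. Decoding and re-encoding at every stage is standard for cascades of channels [16]. What is new here is the exact joint limit that fuel and specificity place on such a cascade.

## 2 Joint distribution of templates and descendants

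We set $k_BT=1$, use natural logarithms, and fix $m\ge2$ and $a>0$. Sequences belong to $\{1,\dots,m\}^L$, and $u$ is the uniform distribution on this set.

A template $t$ assembles a copy $s$ at rate $k(s,t)e^{(\Delta\mu_F-\Delta\mu_r)L}$ and disassembles it at rate $k(s,t)$. The spontaneous rates are $k_re^{-\Delta\mu_rL}$ and $k_r$. We allow any positive function $k(s,t)$, and local detailed balance holds for every such choice. With $\kappa=k/k_r$, the steady-state mean copy number, the total yield and the channel are [3, 4]

$$\lambda(s|t)=e^{-\Delta\mu_rL}\,\frac{1+\kappa(s,t)e^{\Delta\mu_FL}}{1+\kappa(s,t)},\qquad N(t)=\sum_s\lambda(s|t),\qquad p(s|t)=\frac{\lambda(s|t)}{N(t)}. \tag{2}$$

Call a positive function of a sequence **$a$-regular** if one substitution changes it by a factor of at most $e^a$. Positive linear combinations and minima of $a$-regular functions are $a$-regular. We call the kinetics **admissible** if

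- (A1) $N(t)\ge1$ for every $t$;
- (A2) $p(s|t)$ is $a$-regular in $t$ for every $s$.

Condition (A1) excludes the phase with a vanishing population, as in [4]. Condition (A2) measures specificity on the copies themselves. Since $0\le\partial\log\lambda/\partial\log\kappa\le1$, it holds whenever $k(s,t)$ is $a$-regular in $t$ and all templates have the same yield. This includes the kinetics of [3, 4, 6].

Part of the fuel may be needed just to keep the population present. We write

$$\zeta=\max(0,\Delta\mu_r-\log m),\qquad f=\Delta\mu_F-\zeta, \tag{3}$$

and assume $f>0$. The accurate regime of [4] is exactly $f>\Delta\mu_F^*$.

Equation (2) gives $e^{-\Delta\mu_rL}\le\lambda\le e^{(\Delta\mu_F-\Delta\mu_r)L}$. With (A1), we get $N\ge\max(1,m^Le^{-\Delta\mu_rL})$. Therefore

$$p(s|t)\le e^{fL}u(s),\qquad D\big(p(\cdot|t)\,\|\,u\big)\le fL. \tag{4}$$

This is a form of the bounds in [5, 6].

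A lineage is the Markov chain $T_0\to T_1\to T_2\to\cdots$ with transition probabilities $p$. The distribution of $T_0$ may be chosen freely, but later templates are whatever the kinetics produce.

For example, independent symmetric errors at rate $x_a$ give the error fraction $x_r[1-(1-x_a/x_r)^g]$ after $g$ generations. The information in Eq. (1) therefore decays exponentially in $g$.

## 3 Mutual information along a lineage

Suppose that a position favours a subset of $\ell$ letters by a factor $e^b$. For $1\le\ell\le m-1$, define

$$\psi_\ell(b)=\log\Big[1+\frac{\ell}{m}(e^b-1)\Big],\qquad D_\ell(b)=b\,\psi_\ell'(b)-\psi_\ell(b).$$

Here $\psi'_\ell(b)$ is the probability of a favoured letter, and $D_\ell(b)$ is the divergence of the letter distribution from uniform. The function $D_\ell$ increases strictly from $0$ to $\log(m/\ell)$ as $b$ goes from $0$ to $\infty$. We put $D_*=\max_\ell D_\ell(a)$ and note that $D_1(a)=I_a$.

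For $0<\rho\le1$, let

$$c_\ell(\rho)=\rho\,\psi_\ell(a/\rho)-\psi_\ell(a),\qquad c(\rho)=\max_{1\le\ell\le m-1} c_\ell(\rho), \tag{5}$$

with $c_\ell(0)=a-\psi_\ell(a)$ by continuity. The ratio $c_\ell(\rho)/(1-\rho)$ is the Rényi divergence of order $1/\rho$ between the letter distribution at $b=a$ and the uniform one. The **heritable capacity** is

$$\boxed{\;C(f)=\min_{0\le\rho\le1}\big[\rho f+c(\rho)\big].\;} \tag{6}$$

**Theorem 1.** *Fix $m$, $a$, $\Delta\mu_r$ and $\Delta\mu_F$ with $f>0$.*

*(i) For every $L$, all admissible kinetics, every distribution of $T_0$ and every $g\ge2$,*
$$I(T_0;T_g)\le L\,C(f).$$

*(ii) For every $0<R<C(f)$ there is $\gamma>0$ such that, for all large $L$, some admissible kinetics and some distribution of $T_0$ give*
$$I(T_0;T_g)\ge RL-1\qquad\text{for all } g\le e^{\gamma L}.$$
*In these kinetics all templates have the same yield, and the rates $k(s,t)$ are themselves $a$-regular in $t$.*

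*(iii) For one generation, the supremum of $I(T_0;T_1)/L$ over admissible kinetics and distributions of $T_0$ tends to $\min(f,\Delta\mu_F^*)$ as $L\to\infty$.*

We describe the resulting phase diagram and then give the proof.

### 3.1 Three regimes

Each $c_\ell$ satisfies $c_\ell(1)=0$ and $c_\ell'(\rho)=-D_\ell(a/\rho)$. Hence $c$ is convex and strictly decreasing, with $c'(1^-)=-D_*$. At $\rho=0$ only $\ell=1$ attains the maximum, so $c(0)=\Delta\mu_F^*$ and $c'(0^+)=-\log m$.

The minimum in Eq. (6) is therefore at $\rho=1$ exactly when $f\le D_*$, and at $\rho=0$ exactly when $f\ge\log m$. This gives

$$\begin{aligned}
C(f)&=f &&\text{if } f\le D_*,\\
C(f)&<\min(f,\Delta\mu_F^*) &&\text{if } D_*<f<\log m,\\
C(f)&=\Delta\mu_F^* &&\text{if } f\ge\log m.
\end{aligned} \tag{7}$$

In the middle regime, heredity is strictly harder than copying once. Since $C$ is concave and first reaches its maximum at $\log m$, it is strictly increasing up to that point. Moreover, $D_\ell(a)<a-\psi_\ell(a)\le\Delta\mu_F^*<\log m$. At the fuel threshold of [4] we thus always have

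$$I_a\le D_*<C(\Delta\mu_F^*)<\Delta\mu_F^*.$$

The formula simplifies when

$$m\le m_0(a)=\frac{(e^a-1)^2}{ae^a-e^a+1},$$

which covers $m=2$ for every $a$, and $m=4$ for $a\ge2$. To see this, fix $0<\rho<1$ and regard $c_\ell(\rho)$ as a function of $v=\ell/m$. Its derivative has the sign of $v_\rho-v$, where

$$v_\rho=\frac{B(1)-B(1/\rho)}{1/\rho-1},\qquad B(z)=\frac{z}{e^{az}-1}.$$

Convexity of $B$ gives $v_\rho\le-B'(1)=1/m_0\le1/m$, so $c=c_1$ and $D_*=I_a$. In the middle regime the minimizer satisfies $D_1(a/\rho)=f$. Writing $x=1-\psi_1'(a/\rho)$, we obtain

$$C(f)=\Delta\mu_F^*-a x,\qquad\text{where } D(x\|x_r)=f,\quad 0<x<x_a. \tag{8}$$

This has the form of Eq. (1), but the fraction $x$ is now set by the fuel.

Table 1 gives values for four letters. For $m=2$ and $a\to0$, Eq. (8) gives three different powers of the specificity:

$$I_a\sim a^2/8,\qquad C(\Delta\mu_F^*)\sim a^{3/2}/2,\qquad \Delta\mu_F^*\sim a/2 .$$

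| $a$ | Hamming, $g=1$ | Hamming, $g=2$ | Optimum, $g=1$ | Optimum, $g\ge2$ |
|---|---|---|---|---|
| 1 | 0.118 | 0.012 | 0.643 | 0.433 |
| 2 | 0.468 | 0.183 | 1.046 | 0.900 |
| 3 | 0.857 | 0.577 | 1.247 | 1.175 |

*Table 1. Nats per monomer for $m=4$ and long chains, as $f$ decreases to $\Delta\mu_F^*$.*

### 3.2 Upper bound

By Eq. (4), limited fuel forces the first copy to be spread over many sequences. A channel of limited specificity cannot read such a distribution perfectly. The following lemma makes this precise. Its first part is a reverse Hölder inequality for log-Lipschitz functions (compare [17]), proved one coordinate at a time in the spirit of [18]. Norms are taken with respect to $u$.

**Lemma 1.** *If $h$ is $a$-regular and $0<\rho\le1$, then $\|h\|_{1/\rho}\le e^{Lc(\rho)}\|h\|_1$. If also $\mathbb E_uh=1$, then for every distribution $\mu$ and every $0\le\rho\le1$,*

$$\mathbb E_\mu\log h\le\rho\,D(\mu\|u)+L\,c(\rho). \tag{9}$$

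*Proof.* Let $L=1$, and rescale $h$ so that it lies in the cube $[1,e^a]^m$. The function $\|h\|_{1/\rho}-e^{c(\rho)}\|h\|_1$ is convex on this cube, because the second term is linear there. It therefore suffices to check the vertices. At a vertex with $\ell$ entries equal to $e^a$, the ratio of the norms is $e^{c_\ell(\rho)}$ for $1\le\ell\le m-1$, and it is $1$ for $\ell=0,m$.

For $L>1$, write $t=(t_1,t')$ and let $\bar h(t')$ be the average of $h$ over $t_1$. The one-letter case gives $\|h\|_{1/\rho}\le e^{c(\rho)}\|\bar h\|_{1/\rho}$. The function $\bar h$ is $a$-regular and has the same mean as $h$, so induction applies.

Finally, the Gibbs variational inequality gives $\mathbb E_\mu\log h^{1/\rho}\le D(\mu\|u)+\log\mathbb E_uh^{1/\rho}$. Multiplying by $\rho$ proves Eq. (9) for $\rho>0$. The case $\rho=0$ follows by continuity. ∎

Write $\mu P(s)=\sum_t\mu(t)p(s|t)$, and take

$$h(t)=\sum_s p(s|t)\,\frac{\mu P(s)}{uP(s)}.$$

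This function is $a$-regular by (A2), and $\mathbb E_uh=1$. Jensen's inequality and Eq. (9) give

$$D(\mu P\|uP)=\sum_{t,s}\mu(t)p(s|t)\log\frac{\mu P(s)}{uP(s)}\le\mathbb E_\mu\log h\le\rho\,D(\mu\|u)+L\,c(\rho). \tag{10}$$

We use the standard fact that $I(X;Y)\le\max_xD(P_{Y|X=x}\|Q)$ for any distribution $Q$ [19]. Given $T_0=t$, the law of $T_2$ is $\mu P$ with $\mu=p(\cdot|t)$. For $g\ge2$, data processing and Eqs. (4) and (10) therefore give

$$I(T_0;T_g)\le I(T_0;T_2)\le L[\rho f+c(\rho)].$$

Minimizing over $\rho$ proves part (i). The argument also allows different admissible kinetics in each generation.

For one generation, Eq. (4) gives $I(T_0;T_1)\le fL$. Equation (10), with $\rho=0$ and $\mu$ a point mass, gives $I(T_0;T_1)\le L\Delta\mu_F^*$. This is the upper bound in part (iii).

### 3.3 A code that can be read at finite specificity

We represent each message by a cloud of sequences. The kinetics recognize the cloud of the template and emit a fresh member of it. The clouds must be broad enough for the fuel, and the recognition probabilities must stay regular on every template, including those where clouds overlap.

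Let $\pi$ be a probability vector on $\{1,\dots,m-1\}$. Put $\psi=\sum_\ell\pi_\ell\psi_\ell$ and $D_\pi=\sum_\ell\pi_\ell D_\ell$.

**Lemma 2.** *Let $\alpha,b,R,\delta>0$ and $\theta=\psi'(b)$ satisfy*

$$R+6\delta<\alpha\theta-\psi(\alpha). \tag{11}$$

*Set $M=\lceil e^{RL}\rceil$. There is $\gamma'>0$ such that, for large $L$, there are distributions $\mu_1,\dots,\mu_M$, disjoint sets $G_1,\dots,G_M$, and positive functions $q_0,\dots,q_M$ summing to one, with these properties:*

*(a) each $\mu_j$ is $b$-regular, and $\mu_j\le e^{LD_\pi(b)+O(\sqrt L)}\,u$;*

*(b) $M^{-1}\sum_j\mu_j(G_j^c)\le e^{-\gamma'L}$;*

*(c) each $q_j$, including $q_0$, is $(\alpha+o(1))$-regular, and $q_j\ge1-e^{-\delta L}$ on $G_j$ for $j\ge1$.*

*The error terms are uniform in $j$.*

*Proof.* **Clouds.** Fix sizes $\ell_1,\dots,\ell_L$ so that each value $\ell$ occurs $\pi_\ell L+O(1)$ times. For each message $j$ and position $i$, independently choose a uniformly random set $A_{ji}$ of $\ell_i$ letters. Let

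$$\sigma_j(t)=\#\{i:t_i\in A_{ji}\}.$$

If $t$ is fixed and the sets are random, $\sigma_j(t)$ is a sum of independent Bernoulli variables with means $\ell_i/m$. The same is true if the sets are fixed and $t$ is uniform. In both cases $\mathbb E\,e^{z\sigma_j}=e^{L\psi(z)+O(1)}$ for fixed $z$.

Define two probability distributions,

$$\mu_j(s)\propto e^{\,b\min(\sigma_j(s),\,\theta L)},\qquad \nu_j(s)\propto e^{\,b\sigma_j(s)}.$$

The cap in $\mu_j$ plays the same role as the plateau in [6]. Clearly $\mu_j$ is $b$-regular.

Under $\nu_j$, the score is a sum of independent indicators with total mean $\theta L+O(1)$. By Jensen's inequality, the ratio of the normalizing constants of $\mu_j$ and $\nu_j$ is

$$\mathbb E_{\nu_j}e^{-b(\sigma_j-\theta L)_+}\ge e^{-O(\sqrt L)}.$$

Since $b\theta-\psi(b)=D_\pi(b)$, this proves (a). It also gives $\mu_j\le e^{O(\sqrt L)}\nu_j$.

**Separation.** Put $y_j(t)=\alpha(\sigma_j(t)-\theta L)+3\delta L$, and define the disjoint sets

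$$G_j=\{t:\ y_j(t)\ge2\delta L,\ \ y_{j'}(t)\le-2\delta L\ \text{ for all } j'\ne j\}.$$

By Eq. (11), for each fixed $t$ and large $L$,

$$\sum_j\mathbb E\,e^{y_j(t)}\le e^{-3\delta L}. \tag{12}$$

Hoeffding's inequality for $\nu_j$ gives $\mu_j(y_j<2\delta L)\le e^{-2(\delta/\alpha)^2L+O(\sqrt L)}$. The sets of the other messages are independent of $\mu_j$. By Eq. (12) and Markov's inequality, the expected $\mu_j$-probability that some other $y_{j'}$ exceeds $-2\delta L$ is at most $e^{-\delta L}$. The average in (b) thus has exponentially small expectation. For a suitable $\gamma'>0$, property (b) holds with probability at least $1/2$.

We also need an estimate for all templates at once. For fixed $t$, the variables $Y_j=\min(1,e^{y_j(t)+2\delta L})$ are independent and lie in $[0,1]$. Their means sum to at most one, by Eq. (12). From $e^Y\le1+(e-1)Y$ we get $\Pr(\sum_jY_j>L^2)\le e^{e-1-L^2}$. A union bound over the $m^L$ templates shows that, with probability tending to one,

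$$\sum_j\min\big(1,e^{y_j(t)+2\delta L}\big)\le L^2\qquad\text{for every } t. \tag{13}$$

Fix sets for which both (b) and Eq. (13) hold.

**Recognition.** Let $\phi(z)=1/(1+e^{-z})$. For $j\ge1$, define

$$h_j=\min\Big(y_j,\ -\max_{j'\ne j}y_{j'},\ 2\delta L\Big),\qquad q_j=\phi(h_j-\delta L),$$

and put $q_0=1-\sum_{j\ge1}q_j$. On $G_j$ we have $h_j=2\delta L$, so $q_j\ge1-e^{-\delta L}$.

One substitution changes $h_j$ by at most $\alpha$. The function $\log\phi$ is $1$-Lipschitz, and $1-\phi(z)=\phi(-z)$. Hence $q_j$ and $1-q_j$ are $\alpha$-regular for $j\ge1$, and so is $r=\min_{j\ge1}(1-q_j)$. To finish, it suffices to show that

$$(1-2L^2e^{-\delta L})\,r\le q_0\le r, \tag{14}$$

since this makes $q_0$ positive and $(\alpha+o(1))$-regular.

The upper inequality is immediate. For the lower one, fix $t$, let $j$ maximize $y_j(t)$, and put $z=\min(\max(y_j,0),2\delta L)$.

For $j'\ne j$ we have $h_{j'}\le y_{j'}\le y_j$ and $h_{j'}\le-y_j$, so $h_{j'}\le-|y_j|\le-z$. We also have $h_{j'}\le y_{j'}+2\delta L-z$. Equation (13) then gives

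$$\sum_{j'\ge1,\ j'\ne j}q_{j'}\le e^{-\delta L-z}\sum_{j'}\min\big(1,e^{y_{j'}+2\delta L}\big)\le L^2e^{-\delta L-z}.$$

On the other hand $h_j\le z$, so $1-q_j\ge\phi(-z)\ge e^{-z}/2$. Therefore $q_0\ge(1-2L^2e^{-\delta L})(1-q_j)$, which proves Eq. (14) for large $L$. ∎

### 3.4 From the code to reaction rates

The next lemma turns a suitable channel into rates that obey local detailed balance.

**Lemma 3.** *Fix $\delta>0$ and $0<a'<a$. Suppose that a channel $p(s|t)$ is $a'$-regular in $t$ and satisfies*

$$e^{-\delta L}\le p(s|t)/u(s)\le e^{(f-3\delta)L}. \tag{15}$$

*For large $L$, it is the channel of admissible kinetics with equal yields and with rates that are $a$-regular in $t$.*

*Proof.* Put $E=e^{\Delta\mu_FL}$ and $w(s,t)=e^{(\zeta+2\delta)L}p(s|t)/u(s)$. Equation (15) gives $e^{\delta L}\le w\le Ee^{-\delta L}$. Choose

$$\kappa=\frac{w-1}{E-w}>0.$$

Then $(1+\kappa E)/(1+\kappa)=w$. Equation (2) returns the channel $p$, with $N(t)=e^{(\zeta+2\delta+\log m-\Delta\mu_r)L}\ge1$ for every $t$. Finally, $\kappa=(w/E)[1+O(e^{-\delta L})]$ uniformly, so $\kappa$ is $a$-regular in $t$ for large $L$. ∎

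**Choice of parameters.** Let $0<R<C(f)$. The function

$$F(\rho,\pi)=\rho f+\sum_\ell\pi_\ell c_\ell(\rho)$$

is continuous, convex in $\rho$ and linear in $\pi$, and both variables range over compact convex sets. The minimax theorem [20] allows us to exchange $\min_\rho$ and $\max_\pi$. Hence there is $\pi$ with $F(\rho,\pi)\ge C(f)$ for every $\rho$.

For this $\pi$, we claim that there are $0<\alpha<a$ and $b>0$ with

$$D_\pi(b)<f,\qquad R<\alpha\psi'(b)-\psi(\alpha). \tag{16}$$

Since $D_\pi$ is continuous and strictly increasing from zero, there are three cases.

1. Suppose $f\le D_\pi(a)$. As $R<C(f)\le f$, we can take $\alpha=b<a$ with $R<D_\pi(b)<f$.
2. Suppose $f=D_\pi(b_0)$ for some $b_0>a$. Then $a\psi'(b_0)-\psi(a)=F(a/b_0,\pi)>R$. Take $\alpha$ slightly below $a$ and $b$ slightly below $b_0$.
3. Suppose $D_\pi(b)<f$ for every $b$. We have $a-\psi(a)=F(0,\pi)>R$, and $\psi'(b)\to1$ as $b\to\infty$. Take $\alpha$ close to $a$ and $b$ large.

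**Proof of part (ii).** Choose $\delta>0$ so that Eq. (11) holds and $3\delta<f-D_\pi(b)$. With the objects of Lemma 2, define

$$p(s|t)=e^{-\delta L}u(s)+(1-e^{-\delta L})\Big[q_0(t)u(s)+\sum_{j=1}^Mq_j(t)\mu_j(s)\Big]. \tag{17}$$

This channel is $(\alpha+o(1))$-regular in $t$ by (c), and it satisfies Eq. (15) for large $L$ by (a). Lemma 3 supplies the kinetics.

Draw a uniform message $J$, and draw $T_0$ from $\mu_J$. From any template in $G_j$, the next sequence leaves $G_j$ with probability at most $\mu_j(G_j^c)+2e^{-\delta L}$. Averaging over $J$ and using (b), we obtain

$$\Pr(T_g\notin G_J)\le(g+1)\big(e^{-\gamma'L}+2e^{-\delta L}\big).$$

With $\gamma=\min(\gamma',\delta)/2$, this is exponentially small for all $g\le e^{\gamma L}$. The sets $G_j$ are disjoint, so data processing and Fano's inequality [19] give

$$I(T_0;T_g)\ge I(J;T_g)\ge\Pr(T_g\in G_J)\log M-\log2\ge RL-1$$

for large $L$. ∎

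**Proof of the lower bound in part (iii).** Let $0<R<\min(f,\Delta\mu_F^*)$, and put all the weight of $\pi$ on $\ell=1$. Since $a-\psi_1(a)=\Delta\mu_F^*$, Eq. (11) holds for $\alpha<a$ close to $a$, large $b$, and small $\delta$ with $3\delta<f-R$.

Draw $T_0$ as before. In Eq. (17), replace the $\mu_j$ by uniform distributions on any $M$ disjoint sets of $\lfloor m^L/M\rfloor$ sequences. These distributions are at most $2Mu$, so Eq. (15) holds and Lemma 3 applies. The set containing $T_1$ identifies $J$ with exponentially small error, and Fano's inequality gives $I(T_0;T_1)\ge RL-1$. ∎

This last construction explains why the first generation is special. Its output sets may be packed side by side, because they never have to be read.

## 4 Extensions

### 4.1 When the Shannon Benchmark Holds

In the Hamming kinetics, a substitution in the copy also changes its frequency by at most $e^a$. Call admissible kinetics **smooth** if they share this property, that is, if $p(s|t)$ is also $a$-regular in $s$. The capped rates of [6] satisfy this extra condition too.

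**Theorem 2.** *Let $f>0$. Smooth kinetics satisfy $I(T_0;T_g)\le L\min(f,D_*)$ for every $L$ and every $g\ge1$. For every $0<R<\min(f,D_*)$, the conclusion of Theorem 1(ii) holds with smooth kinetics.*

*Proof.* Apply Eq. (9) to $\mu=p(\cdot|t)$ and $h=\mu/u$. This gives $(1-\rho)D(\mu\|u)\le Lc(\rho)$. Dividing by $1-\rho$ and letting $\rho\to1$ gives $D(\mu\|u)\le LD_*$. Together with Eq. (4) and data processing, this proves the upper bound.

For the construction, concentrate $\pi$ on an $\ell$ with $D_\ell(a)=D_*$. Take $\alpha=b<a$ with $R<D_\ell(b)<f$. Then Eq. (16) holds, and the channel in Eq. (17) is $b$-regular in $s$ by (a). ∎

For $m\le m_0(a)$ we have $D_*=I_a$. The benchmark of [4] is then a true ceiling for smooth kinetics, and the information reached once in [6] can be made heritable with no extra fuel.

For larger alphabets the benchmark fails even in this class. As a function of $\ell/m$, the quantity $D_\ell(a)$ increases strictly up to $1/m_0(a)$ and decreases afterwards. Hence $D_*>I_a$ whenever $m\ge2m_0(a)$. At fixed $a$, as $m\to\infty$,

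$$I_a\to0,\qquad D_*\to\frac{a}{1-e^{-a}}-1-\log\frac{a}{1-e^{-a}}>0. \tag{18}$$

A large alphabet is best read by recognizing classes of letters. The limit in Eq. (18) is the same function that arises in the two-level optimization of [5], with specificity in place of free energy.

### 4.2 Alphabet Size and Efficiency

In our notation, the information-to-energy ratio of [4] is $I_a/(\Delta\mu_F^*+\zeta)$. It tends to zero as $m\to\infty$ at fixed $a$.

By Theorem 1(iii), the optimal one-generation ratio is $\Delta\mu_F^*/(\Delta\mu_F^*+\zeta)$, which is nondecreasing in $m$. The same monotonicity holds for the heritable ratio

$$\eta(m)=\sup_{f>0}\frac{C(f)}{f+\zeta}.$$

**Theorem 3.** *Fix $a$ and $\Delta\mu_r$. If $\log m\ge\Delta\mu_r$, then $\eta(m)=1$. If $\log m<\Delta\mu_r$, then $\eta(m)$ is the unique root in $(0,1)$ of $c(\rho)=\rho\zeta$, and it is strictly increasing in $m$ over this range.*

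*Proof.* The case $\zeta=0$ follows from Eq. (7).

Let $\zeta>0$. A unique root $\rho_m$ exists because $c$ decreases strictly from $\Delta\mu_F^*$ to zero. Equation (6) gives $C(f)\le\rho_m(f+\zeta)$. Equality holds when $-f$ is a subgradient of $c$ at $\rho_m$, and such an $f$ is positive. Thus $\eta(m)=\rho_m$.

The equation for the root can be written as

$$\Delta\mu_r=\frac{c(\rho)}{\rho}+\log m=\max_{1\le\ell\le m-1}\Big\{\log\big[m+\ell(e^{a/\rho}-1)\big]-\frac1\rho\log\Big[1+\frac\ell m(e^a-1)\Big]\Big\}.$$

The middle expression decreases strictly with $\rho$, and the last one increases strictly with $m$. Hence $\rho_m$ increases strictly with $m$. ∎

The scale $e^{\Delta\mu_r}$ identified in [4] remains important, but it now marks the start of a plateau at unit efficiency. On that plateau, unit efficiency is available up to $D_*$ nats per monomer, which by Eq. (18) does not vanish for large $m$.

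The conclusion of [4] that DNA is far from unit efficiency survives the optimization. For $\zeta>0$, the inequality $C(f)\le\min(f,\log m)$ gives $\eta\le\log m/\Delta\mu_r$. With $m=4$ and the estimate $\Delta\mu_r\ge14$ from [4], this is below $0.1$.

### 4.3 Finite Sequence Context

The copy distribution in Eq. (17) depends on the whole template. For a prescribed number of generations, short blocks suffice.

Fix $0<R<C(f)$ and a large block length $n$ dividing $L$. Apply the length-$n$ channel of Eq. (17) independently to each block, with independent messages. A substitution affects only one block, and the bounds in Eq. (15) multiply over blocks. Lemma 3 therefore gives admissible kinetics with

$$I(T_0;T_g)\ge L(R-1/n)\qquad\text{for all } g\le e^{\gamma n}.$$

Conversely, suppose that an admissible channel acts independently on blocks of length $n$. Each block channel is $a$-regular, so $p(s|t)\ge e^{-an}p(s|t_*)$ for any fixed block $t_*$. We may thus regard each block as being replaced, with probability $e^{-an}$ per generation, by a sample that does not depend on its template.

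The pattern of replacements is independent of $T_0$. Given this pattern, only blocks that were never replaced carry information about $T_0$. Hence

$$I(T_0;T_g)\le(1-e^{-an})^g\,L\log m.$$

Among channels that act independently on blocks, a block length of order $\log g$ is therefore necessary and sufficient to keep any fixed positive rate below $C(f)$ for $g$ generations.

## 5 Discussion

Fuel and specificity limit different parts of replication. Fuel sets how narrowly the copies of a template can be concentrated. Specificity sets how far apart two clouds of templates must be in order to be distinguished. In one round of copying these limits act separately and give $\min(f,\Delta\mu_F^*)$. In a lineage the same clouds must satisfy both, and the result is $C(f)$. The whole cost of this requirement is already paid in the second generation.

The scope of the result has three limits.

First, the ensemble assigns no cost to the complexity of the catalyst. Our kinetics come from a random code, and we do not claim that a polymerase implements them. They show that no better bound follows from the assumed fuel, population size and specificity alone.

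Second, the inherited object is the identity of a cloud. The literal sequence changes between generations.

Third, we measure specificity on copy frequencies. If only the rates are required to be $a$-regular and yields may differ, the channel is $2a$-regular. Theorem 1 then places the capacity of a lineage between the values of Eq. (6) at $a$ and at $2a$. We have not determined it within that interval, and we have not treated populations under selection.

Our constructions need no selection, since every template has the same yield. Within the admissible class, Eq. (6) is the exact limit on inherited information per monomer for long chains.

## References

[1] D. Andrieux and P. Gaspard. Nonequilibrium generation of information in copolymerization processes. *Proc. Natl. Acad. Sci. USA* 105, 9516 (2008).

[2] T. E. Ouldridge and P. R. ten Wolde. Fundamental costs in the production and destruction of persistent polymer copies. *Phys. Rev. Lett.* 118, 158103 (2017).

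[3] A. Genthon, C. D. Modes, F. Jülicher and S. W. Grill. Nonequilibrium transitions in a template copying ensemble. *Phys. Rev. Lett.* 134, 068402 (2025).

[4] D. G. Hernández. Information-to-energy trade-offs and the optimal alphabet of polymer replication. arXiv:2604.19563.

[5] B. Qureshi, J. M. Poulton and T. E. Ouldridge. Information propagation in far-from-equilibrium molecular templating networks is optimised by pseudo-equilibrium systems with negligible dissipation. arXiv:2404.02791.

[6] A. Genthon, C. D. Modes, S. W. Grill and F. Jülicher. Efficiency-accuracy trade-off in template copying. arXiv:2612.43711.

[7] M. Eigen. Selforganization of matter and the evolution of biological macromolecules. *Naturwissenschaften* 58, 465 (1971).

[8] Y. J. Matsubara, N. Takeuchi and K. Kaneko. Avoidance of error catastrophe via proofreading innate to template-directed polymerization. *Phys. Rev. Research* 5, 013170 (2023); and Error catastrophe with increasing copying fidelity. arXiv:2612.30348.

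[9] M. J. Falk et al. Suppression of errors in collectively coded information. arXiv:2508.21806.

[10] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference* (2006).

[11] G. Barthe and B. Köpf. Information-theoretic bounds for differentially private mechanisms. *IEEE Computer Security Foundations Symposium* (2011).

[12] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, P. Degano and C. Palamidessi. Differential privacy: on the trade-off between utility and information leakage. arXiv:1103.5188.

[13] A. De. Lower bounds in differential privacy. *Theory of Cryptography Conference* (2012).

[14] P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. arXiv:1407.1338.

[15] S. Wang et al. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025.

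[16] U. Niesen, C. Fragouli and D. Tuninetti. On the capacity of line networks. *IEEE Trans. Inf. Theory* 53, 4039 (2007).

[17] E. Milman. Reverse Hölder inequalities for log-Lipschitz functions. *Pure Appl. Funct. Anal.* 8 (2023).

[18] N. Alon, R. Boppana and J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* 8, 411 (1998).

[19] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley (2006).

[20] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 171 (1958).
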